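# Best-in-Class Denoising Without Stability

Claude

*Autonomous unpublished manuscript*

In small-data, large-scale optimization, each of $n$ uncertain costs is observed once in noise, and one must choose among $K$ ways of denoising them before solving a downstream problem. Gupta, Huang, and Rusmevichientong obtain regret $\tilde O(n^{3/4})$ under structural conditions that make solutions stable. We show that matching the expected cost of the best policy requires no such condition, and we determine the minimax rate. Over arbitrary feasible regions and arbitrary denoisers, the minimax regret of policy selection is $\min\{n,\,n^{3/4}\sqrt{\log K}\}$, up to a factor $O(\sqrt{\log n})$. An explicit procedure attains this rate, with $\log(nK)$ in place of $\log K$, using $O(\sqrt n)$ black-box solves per policy. With Poisson sampling, it also handles arbitrary bounded nonlinear objectives. Uniformly accurate policy evaluation cannot deliver these guarantees, because evaluation is polynomially harder than selection.

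*Key words:* Decision-aware learning. Small-data, large-scale regime. Minimax regret. Secret sharing.

---

## 1. Introduction

A city allocating safety measures across census tracts faces many uncertain costs and has little data on each. A standard model is

$$\min_{x\in\mathcal X\subseteq[0,1]^n}\ \mu^\top x,\qquad Z=\mu+\xi,\quad \xi\sim\mathcal N(0,I_n),\tag{1}$$

where $\mathcal X$ is known and only $Z$ is observed. The practitioner has $K$ candidate denoisers. Each defines a policy: denoise $Z$, then solve (1) with the result in place of $\mu$. Running a policy uses all the data, so none is left for validation. How well can one choose?

Gupta, Huang, and Rusmevichientong (*Decision-Aware Denoising*, henceforth GHR) estimate each policy's out-of-sample cost and select the lowest estimate. Their error is governed by *solution stability*, which they control for regularized convex problems, strongly convex regions, and weakly-coupled problems with sparse affine denoisers. In the last case, and for Euclidean regularizers, the regret is $\tilde O(n^{3/4})$. They argue that some dependence on stability is fundamental to their bounds (GHR, Section 4.1). General combinatorial problems and discontinuous denoisers are not covered.

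We show that the rate $n^{3/4}$ does not come from stability. Against the policy with the lowest expected cost, it can be achieved for every feasible region and every set of policies. In this generality no selection rule improves the exponent.

### 1.1. Our Contributions

1. For any $K$ measurable policies, some selection rule has regret at most $1.1\,n^{3/4}\sqrt{\log K}$ for every $\mu$ (Theorem 3.2).
2. An explicit black-box rule nearly attains this bound. It extends to Poisson-sampled data with unknown distributions and nonlinear objectives, a direction GHR leave open (Section 4).
3. A lower bound matches the upper bound within $O(\sqrt{\log n})$, already for two policies. It matches within a constant when $\log K\ge n^{1/6}\log n$ (Theorems 2.2 and 5.1). This is the main technical result.
4. The corresponding rate for squared error is $\tilde\Theta(\min\{n,\sqrt n\log K\})$ (Corollary 3.3).

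Our guarantees hold in expectation and compare with the best fixed policy. GHR obtain high-probability guarantees against an oracle that also sees the realized noise. Proposition 5.2 shows that this stronger oracle cannot be matched at rate $n^{3/4}$ without assumptions.

### 1.2. Relationship to Prior Work

The closest works are GHR and its predecessors, Gupta and Rusmevichientong (2021) and Gupta, Huang, and Rusmevichientong (2022). All obtain learning guarantees from uniform evaluation under structural assumptions. Luo and Barber (2024) establish limits on black-box *tests* of which algorithm is better. Our rules never certify which policy is better.

For squared error, sharp oracle inequalities are known for projection, affine, and Lipschitz estimators (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec and Zhang, 2021). Ordentlich (2020) asks whether one can match the better of two *arbitrary* denoisers, and shows that vanishing excess loss is possible on the binary symmetric channel. Corollary 3.3 gives the optimal Gaussian rate up to a logarithm.

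The standard tool for arbitrary procedures is to split $Z$ by adding noise (Oliveira, Lei, and Tibshirani, 2024; Leiner et al., 2025). In (1), running a policy with extra variance $h$ costs $O(n^{3/2}h)$ by a total variation bound, while validation has error $O(\sqrt{n\log K/h})$. Balancing these gives only $n^{5/6}(\log K)^{1/3}$.

Several of our ingredients are borrowed. The route from Bayesian to minimax regret follows Russo and Van Roy (2016) and Bubeck et al. (2015). Lemma 3.1 is a relative of the I-MMSE formula (Guo, Shamai, and Verdú, 2005), and a similar integration by parts bounds posterior covariances in *Distribution-Free Regularity Bounds for Diffusion Models* (2026). Our algorithm combines progressive validation (Blum, Kalai, and Langford, 1999), fixed-share weights (Herbster and Warmuth, 1998), and the indistinguishability behind sample amplification (Axelrod et al., 2020). The lower bound uses secret sharing (Shamir, 1979) and wiretap codes (Wyner, 1975).

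## 2. Model

Logarithms are natural, $\|\cdot\|$ is Euclidean, $n,K\ge2$, and $c,C$ denote positive absolute constants. Known unequal precisions $\nu_j$ reduce to (1) by rescaling, which multiplies the regret upper bounds by $\nu_{\min}^{-1/2}$.

### 2.1. Policy Classes

A *policy* is any measurable map $x_\theta:\mathbb R^n\to\mathcal X$, indexed by $\theta\in\{1,\dots,K\}$. This includes plug-in policies $x_\theta(Z)\in\arg\min_{x\in\mathcal X}T_\theta(Z)^\top x$ for any denoiser $T_\theta$, their regularized versions, and the outputs of heuristic solvers.

The clustering and box-kernel classes of GHR have $O(n^2)$ distinct members. For a continuous class, note that expected cost depends on $T_\theta$ only through the law of $T_\theta(Z)$. A $1/n$-net of these laws in total variation therefore changes the benchmark below by at most $\|\mu\|_1/n$.

### 2.2. A Best-in-Class Benchmark

**Definition 2.1 (Selector and Regret)** *A selector is a possibly randomized index $\hat\theta(Z)$. Its regret is*

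$$\mathrm{Reg}(\hat\theta,\mu)=\mathbb E\big[\mu^\top x_{\hat\theta}(Z)\big]-\min_\theta\mathbb E\big[\mu^\top x_\theta(Z)\big].$$

The selected policy is run on the full, unperturbed data. By linearity, selectors also cover data-dependent convex combinations of the candidate decisions. Define

$$\mathfrak R(n,K)=\sup_{\mathcal X,\,x_1,\dots,x_K}\ \inf_{\hat\theta}\ \sup_{\|\mu\|\le\sqrt n}\mathrm{Reg}(\hat\theta,\mu).$$

**Theorem 2.2 (Minimax Regret of Policy Selection)** *For all sufficiently large $n$ and all $K\ge2$,*

$$\frac{c}{\sqrt{\log n}}\min\big\{n,\,n^{3/4}\sqrt{\log K}\big\}\ \le\ \mathfrak R(n,K)\ \le\ 1.1\min\big\{n,\,n^{3/4}\sqrt{\log K}\big\}.$$

*The factor $\sqrt{\log n}$ can be omitted when $\log K\ge n^{1/6}\log n$. The lower bound holds for plug-in policies on $\{0,1\}^n$. It also holds for affine plug-in policies on a suitable finite feasible region.*

## 3. Bounding Regret Without Stability

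Suppose an adversary draws a signal $\mu$ together with the index $\theta$ of a policy suited to it, independently of $\xi$. Write

$$\Pi_\theta(z)=\mathbb P(\theta\mid Z=z),\quad \bar\mu(z)=\mathbb E[\mu\mid Z=z],\quad \bar\mu_\theta(z)=\mathbb E[\mu\mid Z=z,\theta].$$

The benchmark's only advantage is that it knows $\theta$. The next lemma limits what this knowledge is worth.

**Lemma 3.1 (Value of Knowing the Index)** *For every finitely supported law of $(\theta,\mu)$,*

$$\mathbb E\|\bar\mu_\theta(Z)-\bar\mu(Z)\|^2=-\mathbb E\big[(\|\xi\|^2-n)\log\Pi_\theta(Z)\big]\le\sqrt{2n}\,(\log K+\sqrt2).$$

Thus $\theta$ moves the posterior mean by at most about $n^{1/4}\sqrt{\log K}$. Decisions have length at most $\sqrt n$, and a minimax argument removes the prior.

**Theorem 3.2 (Regret for Arbitrary Policies)** *For any $K$ policies, some selector satisfies $\mathrm{Reg}(\hat\theta,\mu)\le1.1\,n^{3/4}\sqrt{\log K}$ for every $\mu\in\mathbb R^n$.*

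**Corollary 3.3 (Squared Error)** *For any bounded measurable denoisers $T_1,\dots,T_K$, some data-dependent convex combination $\hat T$ satisfies, for every $\mu$,*

$$\mathbb E\|\hat T-\mu\|^2\le\min_\theta\mathbb E\|T_\theta-\mu\|^2+\sqrt{2n}\,(\log K+\sqrt2).$$

*For large $n$, there are $K$ denoisers against which every estimator has excess risk at least $c\min\{n,\sqrt n\log K\}/\log n$ at some $\mu$ with $\|\mu\|\le\sqrt n$.*

## 4. A Light-Touch Selector

Theorem 3.2 is not constructive. We now give a rule that uses the policies only as black boxes. It applies to any cost $f(x)$ for which a very small validation sample can be peeled off the data.

**Assumption 4.1 (Peeling)** *There is a known randomized map $z\mapsto(z',\hat f)$, where $z'$ is a data set and $\hat f$ is a function on $\mathcal X$. For some $s>0$, $\delta\in(0,\frac12]$, and random data set $Z^+$:*

*i) The laws of $Z^+$ and $Z$ are within total variation $\delta$.*

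*ii) Applied to $Z^+$, the map gives $(Z',\hat f)$ with $Z'$ distributed as $Z$.*

*iii) For each $x$, $|f(x)|\le s$. Given $Z'$, the error $\hat f(x)-f(x)$ is mean-zero and sub-Gaussian with variance proxy $s^2$.*

The data set $Z^+$ appears only in the analysis. With $\eta=s^{-1}\sqrt{2\delta\log(eK/\delta)}$, the *peeling selector* proceeds as follows.

1. Draw $D$ uniformly from $\{0,\dots,\lceil1/\delta\rceil-1\}$. Set $Z_0=Z$, and peel $Z_{k-1}$ into $(Z_k,\hat f_k)$ for $k=1,\dots,D$.
2. Start from uniform weights $w$. For $k=D,\dots,1$, update
$$w_\theta\leftarrow(1-\delta)\frac{w_\theta\, e^{-\eta\hat f_k(x_\theta(Z_k))}}{\sum_\vartheta w_\vartheta\, e^{-\eta\hat f_k(x_\vartheta(Z_k))}}+\frac\delta K.$$
3. Draw $\hat\theta\sim w$ and implement $x_{\hat\theta}(Z)$.

### 4.1. A Heuristic Derivation

If the selector loses to policy $\theta$ on average, one more update should raise the expected log-weight of $\theta$. But one more update amounts to running the same algorithm on $Z^+$, which is almost indistinguishable from $Z$. The log-weight is bounded, so its expectation can barely change. The regret must therefore be small. This argument compares the *laws* of two data sets and never compares the decisions made on them, which is why stability is not needed.

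### 4.2. Properties of the Peeling Selector

**Theorem 4.2 (Regret of Peeling)** *Under Assumption 4.1, for any $K$ policies,*

$$\mathbb E f(x_{\hat\theta}(Z))-\min_\theta\mathbb E f(x_\theta(Z))\le s\sqrt{8\delta\log(eK/\delta)}.$$

**Corollary 4.3 (Gaussian Data)** *Suppose $\|\mu\|\le\rho\sqrt n$ with $\rho\ge1$. Let $h=1/(\rho^2n)$, and peel using a fresh $G\sim\mathcal N(0,I_n)$:*

$$z'=z+\sqrt h\,G,\qquad \hat f(x)=(z'-G/\sqrt h)^\top(x-\tfrac12\mathbf 1).$$

*With $s=\rho n/2$ and $\delta=h\sqrt n/2$, the regret is at most $n^{3/4}\sqrt{\log(2e\rho^2\sqrt n\,K)}$. Selection uses fewer than $2\rho^2\sqrt n$ solves per policy.*

**Corollary 4.4 (Poisson Data and Nonlinear Objectives)** *Let the data be $N\sim\mathrm{Poisson}(\Lambda)$ i.i.d. records from an unknown distribution, with $\Lambda\ge16$. Let $f(x)=\mathbb E_\omega\,\mathrm{loss}(x,\omega)$ for any loss with values in $[-1,1]$. Peeling one record at a time gives regret at most*

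$$2\Lambda^{-1/4}\sqrt{\log(2e\sqrt\Lambda\,K)}.$$

*If $\log_2K\le\sqrt\Lambda$, there are a loss and $K$ policies for which every selector has worst-case regret at least $c\Lambda^{-1/4}\sqrt{\log K}$.*

For example, suppose each of $n$ locations independently produces a Poisson number of events with constant mean. Pooling the events in random order gives this model with $\Lambda\asymp n$. The regret in total cost $\Lambda f$ is again $\tilde O(n^{3/4}\sqrt{\log K})$.

## 5. Is the Rate $n^{3/4}$ Unavoidable?

A lower bound needs a prior under which knowing $\theta$ moves the posterior mean by about $n^{1/4}$ *typically*. Rare large moves can saturate Lemma 3.1 while contributing little regret.

**Theorem 5.1 (A Nearly Extremal Prior)** *For large $n$ and integers $1\le L\le c\sqrt n$, there is a law of $(\theta,\mu)$, with at most $2^L$ values of $\theta$ and $\mu\in\{-1,0,1\}^n$, such that*

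$$\mathbb E\|\bar\mu_\theta(Z)-\bar\mu(Z)\|\ge c\,n^{1/4}\sqrt{L/\log n}.$$

*The factor $\log n$ can be omitted when $L\ge n^{1/6}\log^{2/3}n$.*

We sketch the construction for $L=1$, ignoring logarithms. Split the coordinates into $M\approx n^{1/3}$ blocks. Each carries a codeword that can be decoded with probability about $1/2$, so the number of decodable blocks ranges over about $\sqrt M$ values.

For each such value $t$, create a clue about $\theta$ with bias $M^{-1/4}$. Share it among the blocks so that any $t$ blocks reveal it and fewer do not. Even all the clues together leave $\theta$ uncertain.

Rotating the noise through an angle $1/M$ changes the number of decodable blocks with constant probability. This changes $\log\Pi_\theta$ by about $M^{-1/4}$. The gradient of $\log\Pi_\theta$, which equals $\bar\mu_\theta-\bar\mu$, therefore has mean length at least $M^{3/4}\approx n^{1/4}$.

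The main difficulty is feedback. Each recovered clue helps decode the remaining blocks, and we must rule out a cascade.

The same construction shows that GHR's two stronger goals are out of reach at rate $n^{3/4}$.

**Proposition 5.2 (Evaluation Is Harder than Selection)** *For large $n$, there are two policies for which each of the following is at least $cn^{5/6}/\log^2n$ in the worst case over $\|\mu\|\le\sqrt n$:*

*i) the mean absolute error of any estimator of $\mu^\top(x_1(Z)-x_2(Z))$;*

*ii) the excess cost of any selector over the hindsight benchmark $\mathbb E\min_\theta\mu^\top x_\theta(Z)$.*

## 6. Conclusion

The expected cost of the best of $K$ policies can be matched to within $O(n^{3/4}\sqrt{\log K})$, whatever the denoisers and the downstream problem. This rate is minimax up to a logarithmic factor, and it lies polynomially below the error of evaluating the policies.

Two questions remain open. One is the $\sqrt{\log n}$ gap for small classes. The other is whether, for linear costs, a rule that leaves the convex hull of the candidate decisions can beat the selection rate.

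## References

Axelrod, B., S. Garg, V. Sharan, and G. Valiant (2020). "Sample amplification: Increasing dataset size even when learning is impossible". In: *ICML*.

Barron, A. (1986). "Entropy and the central limit theorem". In: *Annals of Probability* 14.

Bellec, P. and C.-H. Zhang (2021). "Second-order Stein: SURE for SURE and other applications in high-dimensional inference". In: *Annals of Statistics* 49.

Blum, A., A. Kalai, and J. Langford (1999). "Beating the hold-out: Bounds for K-fold and progressive cross-validation". In: *COLT*.

Bubeck, S., O. Dekel, T. Koren, and Y. Peres (2015). "Bandit convex optimization: $\sqrt T$ regret in one dimension". In: *COLT*.

Dalalyan, A. and J. Salmon (2012). "Sharp oracle inequalities for aggregation of affine estimators". In: *Annals of Statistics* 40.

*Distribution-Free Regularity Bounds for Diffusion Models* (2026). arXiv:2612.37978.

Guo, D., S. Shamai, and S. Verdú (2005). "Mutual information and minimum mean-square error in Gaussian channels". In: *IEEE Transactions on Information Theory* 51.

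Gupta, V., M. Huang, and P. Rusmevichientong. "Decision-aware denoising". Manuscript.

Gupta, V., M. Huang, and P. Rusmevichientong (2022). "Debiasing in-sample policy performance for small-data, large-scale optimization". In: *Operations Research*.

Gupta, V. and P. Rusmevichientong (2021). "Small-data, large-scale linear optimization with uncertain objectives". In: *Management Science* 67.

Herbster, M. and M. Warmuth (1998). "Tracking the best expert". In: *Machine Learning* 32.

Kindler, G. and R. O'Donnell (2012). "Gaussian noise sensitivity and Fourier tails". In: *CCC*.

Leiner, J., B. Duan, L. Wasserman, and A. Ramdas (2025). "Data fission: Splitting a single data point". In: *JASA* 120.

Leung, G. and A. Barron (2006). "Information theory and mixing least-squares regressions". In: *IEEE Transactions on Information Theory* 52.

Luo, Y. and R. F. Barber (2024). "The limits of assumption-free tests for algorithm performance". arXiv:2402.07388.

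Oliveira, N., J. Lei, and R. J. Tibshirani (2024). "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques". In: *Electronic Journal of Statistics* 18.

Ordentlich, E. (2020). "Denoising as well as the best of any two denoisers". arXiv:2007.05905.

Pisier, G. (1986). "Probabilistic methods in the geometry of Banach spaces". In: *Lecture Notes in Mathematics* 1206.

Russo, D. and B. Van Roy (2016). "An information-theoretic analysis of Thompson sampling". In: *JMLR* 17.

Shamir, A. (1979). "How to share a secret". In: *Communications of the ACM* 22.

Wyner, A. (1975). "The wire-tap channel". In: *Bell System Technical Journal* 54.

---

# Online Appendix

## Appendix A: Section 3 Proofs

### A.1. Proof for Lemma 3.1

Differentiating Bayes' formula gives $\nabla\log\Pi_\theta=\bar\mu_\theta-\bar\mu$, which is bounded. Gaussian integration by parts, conditional on $(\theta,\mu)$, gives

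$$\mathbb E[(\|\xi\|^2-n)\log\Pi_\theta]=\mathbb E[\xi^\top(\bar\mu_\theta-\bar\mu)]=\mathbb E[(Z-\bar\mu_\theta)^\top(\bar\mu_\theta-\bar\mu)]=-\mathbb E\|\bar\mu_\theta-\bar\mu\|^2.$$

The last step uses $\mathbb E[\bar\mu_\theta-\bar\mu\mid Z]=0$.

Since $\mathbb P(\Pi_\theta(Z)<e^{-t})\le Ke^{-t}$, the variable $-\log\Pi_\theta(Z)$ is stochastically dominated by $\log K$ plus a standard exponential. Its $L^2$ norm is thus at most $\log K+\sqrt2$. Cauchy–Schwarz and $\mathrm{Var}\|\xi\|^2=2n$ finish the proof. □

### A.2. Proof for Theorem 3.2 and the Upper Bound in Corollary 3.3

Fix a finitely supported law of $(\theta,\mu)$ and draw $\hat\theta\sim\Pi(Z)$. Then

$$\mathbb E[\mu^\top(x_{\hat\theta}-x_\theta)]=\mathbb E\big[(\bar\mu-\bar\mu_\theta)^\top(x_\theta-\tfrac12\mathbf1)\big]\le\frac{\sqrt n}2(2n)^{1/4}\sqrt{\log K+\sqrt2}.$$

For $K\ge2$, this is at most $1.1\,n^{3/4}\sqrt{\log K}$.

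For squared error, take $\hat T=\sum_\vartheta\Pi_\vartheta T_\vartheta$. Jensen's inequality gives $\mathbb E\|\hat T-\bar\mu\|^2\le\mathbb E\|T_\theta-\bar\mu_\theta\|^2$. Hence

$$\mathbb E\|\hat T-\mu\|^2-\mathbb E\|T_\theta-\mu\|^2\le\mathbb E\|\mu-\bar\mu\|^2-\mathbb E\|\mu-\bar\mu_\theta\|^2=\mathbb E\|\bar\mu_\theta-\bar\mu\|^2.$$

It remains to remove the prior. Measurable maps from $\mathbb R^n$ to the probability simplex form a convex, weakly compact subset of $L^2(\mathcal N(0,I_n);\mathbb R^K)$. For fixed $(\theta,\mu)$, either excess cost is convex and norm-continuous in this map, because the Gaussian likelihood ratio is square integrable. It is therefore weakly lower semicontinuous.

Sion's minimax theorem now gives one map satisfying the bound for any finite set of pairs $(\theta,\mu)$. Compactness gives one map satisfying it for all pairs. □

Since regret never exceeds $\|\mu\|_1$, this also proves the upper bound in Theorem 2.2.

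## Appendix B: Section 4 Proofs

### B.1. Proof for Theorem 4.2

Fix $\theta$. Let $w^D(z)$ be the random weights produced on data $z$ with depth $D$, and set

$$\Phi_D=\mathbb E[-\log w^D_\theta(Z)],\qquad R_D=\mathbb E\Big[\sum_\vartheta w^D_\vartheta(Z)f(x_\vartheta(Z))-f(x_\theta(Z))\Big].$$

To compute $w^{D+1}(Z^+)$, one peels off $(Z',\hat f)$, computes $w=w^D(Z')$ with fresh randomness, and updates once. Write $f_\vartheta,\hat f_\vartheta$ for the values of $f,\hat f$ at $x_\vartheta(Z')$. Since $-\log(1-\delta)\le2\delta$,

$$-\log w^{D+1}_\theta(Z^+)\le2\delta-\log w_\theta+\eta\hat f_\theta+\log\sum_\vartheta w_\vartheta e^{-\eta\hat f_\vartheta}.$$

Condition on $(Z',w)$. By Jensen's inequality, Assumption 4.1(iii), and Hoeffding's lemma, the last term has mean at most

$$\frac{\eta^2s^2}2+\log\sum_\vartheta w_\vartheta e^{-\eta f_\vartheta}\le\eta^2s^2-\eta\sum_\vartheta w_\vartheta f_\vartheta.$$

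All weights lie in $[\delta/K,1]$. Replacing $Z^+$ by $Z$ therefore changes the expected log-weight by at most $\delta\log(K/\delta)$. Since $Z'$ is distributed as $Z$,

$$\Phi_{D+1}\le\Phi_D-\eta R_D+\eta^2s^2+2\delta+\delta\log(K/\delta).$$

Average over $D$, using $\Phi_0=\log K$ and $\Phi_D\ge0$. The regret against $\theta$ is at most $\eta s^2+2\delta\log(eK/\delta)/\eta$, which equals the stated bound. □

### B.2. Proof for the Upper Bounds in Corollaries 4.3 and 4.4

For Gaussian data, take $f(x)=\mu^\top(x-\frac12\mathbf1)$ and $Z^+\sim\mathcal N(\mu,(1-h)I_n)$. The relative entropy of $Z^+$ with respect to $Z$ is $\frac n2(-h-\log(1-h))\le nh^2/2$, so Pinsker's inequality gives (i). The vectors $Z'$ and $Z'-G/\sqrt h$ are independent Gaussians with mean $\mu$ and covariances $I_n$ and $(1/h-1)I_n$. This gives (ii) and (iii).

For Poisson data, remove the last record $\omega$ and set $\hat f(x)=\mathrm{loss}(x,\omega)$. On an empty list, return the list and $\hat f=0$. Let $Z^+$ have $N+1$ records. Its total variation distance from $Z$ is $\frac12\mathbb E|N/\Lambda-1|\le1/(2\sqrt\Lambda)$. Take this bound as $\delta$, with $s=1$. □

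## Appendix C: Lower Bound Proofs

### C.1. Clues About the Index

Fix $\mathcal T=\{t_0+1,\dots,t_0+J\}$. We define $\theta$ jointly with *clues* $b=(b_t)_{t\in\mathcal T}$ and a number $\iota$.

- If $L\ge J$, the clues are independent uniform strings of $\lfloor L/J\rfloor$ bits. Set $\theta=b$ and $\iota=\lfloor L/J\rfloor\log2$.
- If $L<J$, let $\theta$ be uniform on $\{\pm1\}^L$. Assign each $t$ to a coordinate $j(t)$, with at most $\kappa=\lceil J/L\rceil$ indices per coordinate. Given $\theta$, the clues are independent signs with means $\gamma\theta_{j(t)}$, where $\gamma=1/(2\sqrt\kappa)$. Set $\iota=\gamma^2$.

In both cases $\iota\ge L/(8J)$. Let $\ell_r=\log\mathbb P(\theta\mid b_{\le r})$, evaluated at the true $\theta$.

**Lemma C.1 (Effect of One Clue)** *We have $I(\theta;b_t\mid b_{<t})\le\iota$. For $t_0\le r<r'\le t_0+J$, we have $\mathbb E|\ell_{r'}-\ell_r|\ge(\iota+\sqrt\iota)/5$.*

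*Proof.* If $L\ge J$, then $\ell_{r'}-\ell_r=(r'-r)\iota$ and $\iota\ge\log2$, so both claims hold.

If $L<J$, the first claim holds because a binary symmetric channel with bias $\gamma$ has capacity at most $\gamma^2$. A clue changes the posterior mean $a$ of its coordinate to $a'=(a+\gamma b_t)/(1+\gamma b_ta)$. Thus

$$\mathbb E[|a'-a|\mid a]=\gamma(1-a^2),\qquad\mathbb E[(a'-a)^2\mid a]\le\gamma^2.$$

The second relation gives $\mathbb Ea^2\le\kappa\gamma^2=1/4$. By the first, consecutive posteriors of $\theta$ are at expected total variation distance at least $3\gamma/8$. Posteriors form a martingale, so the same holds for the posteriors at $r$ and $r'$. That expected distance equals $\mathbb E(1-e^{\ell_r-\ell_{r'}})_+\le\mathbb E|\ell_{r'}-\ell_r|$. Finally, $3\gamma/8\ge(\gamma^2+\gamma)/5$. □

### C.2. The Prior

Let $\varepsilon$ be a small absolute constant. Until it is fixed in C.5, constants $C$ do not depend on it. Let $m\ge m_0(\varepsilon)$ be even, and set

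$$M=m^2,\qquad J=10m,\qquad t_0=M/2-5m.$$

Let $q$ be the least power of two exceeding both $M$ and $2^{L/J}$. We use $M$ blocks, each of dimension $d=\lceil(M\log q/\varepsilon)^2\rceil$. Subscripts $i$ below refer to blocks.

**Sharing the clues.** Identify clue values with elements of $\mathbb F_q$, and fix distinct nonzero $y_1,\dots,y_M\in\mathbb F_q$. Independently for each $t\in\mathcal T$, draw $P_t$ uniformly from the polynomials of degree less than $t$ with $P_t(0)=b_t$. The *label* of block $i$ is $(P_t(y_i))_{t\in\mathcal T}$. By interpolation, any $r$ labels determine $b_{\le r}$. Given $b_{\le r}$, they are independent of $(\theta,b)$.

**Encoding the labels.** For $v\in\{\pm1\}^d$, put

$$\psi(v,z)=\sum_{k=1}^d(v_kz_k-\log\cosh z_k).$$

For uniform $v$ observed in standard Gaussian noise, $e^{\psi(v,z)}$ is the posterior density with respect to the uniform law. In particular, it averages to one over $v$. Let $B=\lceil\exp\mathbb E\psi(v,v+\xi_1)\rceil$.

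An *address* is an element of $\mathbb F_q^{\mathcal T}\times\{1,\dots,B\}$. The codebook $\mathcal C$ assigns an independent uniform word $v_{i,a}\in\{\pm1\}^d$ to every block $i$ and address $a$. The true address $a_i$ consists of the label of block $i$ and an independent uniform second component. Set $\mu_i=v_{i,a_i}$.

We average over $\mathcal C$ and fix it at the end. Under this averaging, $(\mu,\xi)$ is independent of $\theta$, the polynomials, and the addresses. The unused words are uniform and independent of all these variables.

The *score* of a word $v$ in block $i$ is $\psi(v,Z_i)-\log B$. Let $\sigma_i$ be the score of $\mu_i$. The $\sigma_i$ are i.i.d., and by symmetry their law given $\mu$ does not depend on $\mu$. Up to a shift, each is a sum of $d$ i.i.d. terms with a fixed nondegenerate law having all moments. Also $|\mathbb E\sigma_i|\le\log2$. The Berry–Esseen theorem gives

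$$\big|\mathbb P(\sigma_i>\tau)-\tfrac12\big|\le\frac{C(|\tau|+1)}{\sqrt d},\qquad\mathbb P(\tau<\sigma_i\le\tau+u)\le\frac{C(u+1)}{\sqrt d}.\tag{2}$$

### C.3. The Number of Decodable Blocks

Put $\tau_r=|\{t\in\mathcal T:t\ge r\}|\log q$, $\Delta=10\log q$, and $A(\tau)=|\{i:\sigma_i>\tau\}|$. Define

$$r^-=\min\{r\ge0:A(\tau_{r+1}+\Delta)\le r\},\qquad r^+=\max\{r\ge0:A(\tau_r-\Delta)\ge r\}.$$

Since $\tau_r$ is nonincreasing,

$$r^-\le r^+,\qquad A(\tau_{r^-+1}+\Delta)=r^-,\qquad A(\tau_{r^+}-\Delta)=r^+.$$

For an independent copy $\zeta$ of $\xi$, let $\xi^u=\xi\cos u+\zeta\sin u$. A tilde denotes a quantity computed from $\tilde Z=\mu+\xi^\alpha$.

**Lemma C.2 (No Cascade, but High Sensitivity)** *We have $\mathbb E(r^+-r^-)\le C\varepsilon$. For some $\alpha\le C/M$, with probability at least $1/2$, the numbers $r^-$ and $\tilde r^-$ are distinct and both lie in $[t_0,t_0+J]$.*

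*Proof.* The event $\{r^-=r\}$ is determined by the scores exceeding $\tau_{r+1}+\Delta$. Condition on these scores and their blocks. The remaining scores are i.i.d., each conditioned on an event of probability at least $1/3$.

If $r^+=r+k$ with $k\ge1$, at least $k$ of them lie in $(\tau_{r+k}-\Delta,\tau_{r+1}+\Delta]$. This interval has length at most $20k\log q$. By (2), the conditional probability is at most

$$\binom Mk\Big(\frac{Ck\log q}{\sqrt d}\Big)^k\le(eC\varepsilon)^k.$$

Multiplying by $k$ and summing proves the first claim.

For $0\le\tau\le J\log q+\Delta$, equation (2) gives $|\mathbb EA(\tau)-M/2|\le C\varepsilon m\le m$. Also $A(J\log q+\Delta)\le r^-\le A(0)$. Both counts have standard deviation at most $m/2$, so Chebyshev's inequality gives $\mathbb P(r^-\notin[t_0,t_0+J])\le1/32$.

Take $k_0=\lfloor M/C_1\rfloor$ and $\alpha=\pi/(2k_0)$ for a large absolute constant $C_1$. Fix $r\in[t_0,t_0+J]$, and write

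$$p=\mathbb P(\sigma_i>\tau_r)\in[\tfrac13,\tfrac23],\qquad\beta=\mathbb P(\tilde\sigma_i>\tau_r\mid\sigma_i\le\tau_r).$$

We use the subadditivity argument of Kindler and O'Donnell (2012). The scores at angles $0$ and $\pi/2$ are independent. Each of the $k_0$ intermediate steps crosses $\tau_r$ with probability $2(1-p)\beta$. Hence $2p(1-p)\le2k_0(1-p)\beta$, so $\beta\ge1/(3k_0)$. The Gaussian noise operator with correlation $\cos\alpha\ge0$ is positive semidefinite, so also $\beta\le p\le2/3$.

Condition on the set of blocks with $\sigma_i>\tau_r$, and suppose it has size $r\le3M/4$. Then $\tilde A(\tau_r)$ has an independent $\mathrm{Bin}(M-r,\beta)$ summand, whose variance is at least $C_1/36$. A binomial variable with variance $v$ has atoms at most $C/\sqrt v$. Thus

$$\mathbb P\big(A(\tau_r)=\tilde A(\tau_r)=r\big)\le\frac C{m\sqrt{C_1}}.$$

For large $C_1$, the sum over the $J+1$ values of $r$ is at most $1/8$.

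If $r^-=r^+=r$, then $A(\tau_r)=r$. The desired event therefore fails with probability at most $2/32+2C\varepsilon+1/8\le1/2$. □

### C.4. What the Data Reveal

Let $W=(Z,\mathcal C)$ and $V=(r^-,b_{\le r^-})$. These carry almost the same information about $\theta$.

**Lemma C.3 (Reliability and Secrecy)** *Both $I(\theta;V\mid W)$ and $I(\theta;W\mid V)$ are at most $C\varepsilon\iota$.*

*Proof.* **Reliability.** We decode $V$ from $W$ in stages. Before stage $r$, we have accepted words in $r-1$ blocks, and we interpolate $P_t$ for $t<r$ from their labels. Each remaining block has $Be^{\tau_r}$ addresses consistent with these polynomials. Accept one such word whose score exceeds $\tau_r+\Delta$, and stop if there is none.

By Markov's inequality, an unused word has score above $\tau$ with probability at most $e^{-\tau}/B$. Take a union bound over stages, blocks, and addresses consistent with the true polynomials. Outside an event of probability $M^2e^{-\Delta}\le q^{-8}$, no unused word ever qualifies. The decoder then accepts exactly $r^-$ true words and recovers $V$.

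There are at most $q^{J+1}$ values of $V$, so Fano's inequality gives $H(V\mid W)\le3q^{-4}$. For large $m_0$, this is at most $\varepsilon\iota$.

**Secrecy.** The points $\tau_r\pm\Delta$ cut the line into at most $2J+3$ intervals, which we take closed on the right. Let $\Gamma_i$ be the interval containing $\sigma_i$. Then $\Gamma$ determines $r^-$, $r^+$, and the set $S=\{i:\sigma_i>\tau_{r^+}-\Delta\}$, which has size $r^+$.

Let $\mathcal G=(Z,\Gamma,(a_i)_{i\in S})$. This determines $V$. Since $(Z,\Gamma)$ is independent of $\theta$, the clues, and the addresses, $\mathcal G$ reveals about $\theta$ exactly what $b_{\le r^+}$ does. Lemma C.1 gives

$$I(\theta;W\mid V)\le I(\theta;\mathcal G\mid V)+I(\theta;\mathcal C\mid\mathcal G)\le\iota\,\mathbb E(r^+-r^-)+I(\theta;\mathcal C\mid\mathcal G).\tag{3}$$

Put $p_i=\mathbb P(\Gamma_i\mid Z_i)$, so that $\mathbb E[1/p_i]\le2J+3$. Given $Z$, $\Gamma$, and all addresses, the true words are independent with densities

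$$\phi_i(v)=e^{\psi(v,Z_i)}\,\mathbb I\{\text{the score of $v$ lies in }\Gamma_i\}/p_i\ \le\ Be^{\sup\Gamma_i}/p_i.$$

Let $Q$ be the product law on codebooks under which $v_{i,a_i}$ has density $\phi_i$ for $i\in S$, and all other words are uniform. This law depends only on $\mathcal G$.

Given $(\mathcal G,\theta,b)$, the codebook has $Q$-density $X=\mathbb E_a\prod_{i\notin S}\phi_i(v_{i,a_i})$, where $a$ follows the conditional law of the addresses. For an independent copy $a'$, blocks with $a_i\ne a_i'$ contribute a factor one to the second moment. Hence

$$\mathbb E_QX^2\le\sum_{U\subseteq S^c}\mathbb P(a_i=a_i'\ \forall i\in U)\prod_{i\in U}\max_v\phi_i(v).\tag{4}$$

Expose the blocks of $U$ in turn. At the $k$th, each polynomial is already known at $r^++k$ points, counting zero. Therefore

$$\mathbb P(a_i=a_i'\ \forall i\in U)=B^{-|U|}\exp\Big(-\sum_{k=1}^{|U|}\tau_{r^++k+1}\Big).$$

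By maximality of $r^+$, the $k$th largest score outside $S$ is at most $\tau_{r^++k}-\Delta$, which is a cut point. Thus

$$\sum_{i\in U}\sup\Gamma_i\le\sum_{k=1}^{|U|}(\tau_{r^++k}-\Delta).$$

Since $\tau_r-\tau_{r+1}\le\log q$, the right side of (4) is at most $\prod_i(1+q^{-9}/p_i)$. Relative entropy is at most the logarithm of this second moment, so

$$I(\theta;\mathcal C\mid\mathcal G)\le\mathbb E\log\mathbb E_QX^2\le q^{-9}M(2J+3)\le\varepsilon\iota.$$

Substituting into (3) and applying Lemma C.2 completes the proof. □

### C.5. Proof for Theorem 5.1

We use a standard consequence of Pinsker's inequality (see Barron, 1986). Suppose further conditioning supplies information $I$ about $\theta$. Then the log-posterior of the true $\theta$ changes by at most $I+\sqrt{2I}$ in mean absolute value. Indeed, the change has mean $I$, and its negative part has mean at most the expected total variation distance, which is at most $\sqrt{I/2}$.

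Let $F(z)=\log\mathbb P(\theta\mid Z=z,\mathcal C)$. Since $r^-$ is independent of $(\theta,b)$, we have $\log\mathbb P(\theta\mid V)=\ell_{r^-}$. Comparing both quantities with $\log\mathbb P(\theta\mid V,W)$ and using Lemma C.3 gives

$$\mathbb E|F(Z)-\ell_{r^-}|\le C\sqrt\varepsilon\,(\iota+\sqrt\iota).$$

The same bound holds for $\tilde Z$ and $\tilde r^-$. The pair $(r^-,\tilde r^-)$ is independent of $(\theta,b)$, so Lemmas C.1 and C.2 give $\mathbb E|\ell_{r^-}-\ell_{\tilde r^-}|\ge(\iota+\sqrt\iota)/10$. Fix $\varepsilon$ small enough that

$$\mathbb E|F(Z)-F(\tilde Z)|\ge(\iota+\sqrt\iota)/20.$$

The velocity $d\xi^u/du$ is a standard Gaussian independent of $(\xi^u,\theta,\mu,\mathcal C)$. Integrating along the arc, as in Pisier (1986), gives

$$\mathbb E|F(Z)-F(\tilde Z)|\le\alpha\,\mathbb E\|\nabla F(Z)\|.\tag{5}$$

For a fixed codebook, $\nabla F=\bar\mu_\theta-\bar\mu$. Some codebook therefore satisfies

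$$\mathbb E\|\bar\mu_\theta-\bar\mu\|\ge cM(\iota+\sqrt\iota)\ge c\,(mL+m^{3/2}\sqrt L).$$

For $m\le n$, the construction uses $Md\le C(m^6\log^2n+m^4L^2)$ coordinates. Take $m$ to be the largest even integer at most

$$c_1\min\big\{n^{1/6}/\log^{1/3}n,\ n^{1/4}/\sqrt L\big\}.$$

For small $c_1$ we have $Md\le n$, and we pad $\mu$ with zeros. For large $n$ and $L\le c\sqrt n$, we have $m\ge m_0$.

If the first term attains the minimum, then $m^{3/2}\sqrt L\ge cn^{1/4}\sqrt{L/\log n}$. The second attains it exactly when $L\ge n^{1/6}\log^{2/3}n$, and then $mL\ge cn^{1/4}\sqrt L$. □

### C.6. Proof for the Lower Bounds in Theorem 2.2 and Corollary 3.3

Apply Theorem 5.1 in dimension $n'=\lfloor n/2\rfloor$, with $L=\min\{\lfloor\log_2K\rfloor,\lfloor c\sqrt{n'}\rfloor\}$. Here $\mu$ and its posterior means refer to these $n'$ coordinates. A uniformly random rotation sends a unit vector to one with expected $\ell_1$ norm at least $\sqrt{2n'/\pi}$. After a fixed rotation of the prior, we therefore have $\|\mu\|\le\sqrt{n'}$ and

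$$\mathbb E\|\bar\mu_\theta-\bar\mu\|_1\ge c\sqrt n\,\mathbb E\|\bar\mu_\theta-\bar\mu\|.$$

Give every remaining coordinate cost one. For a sign vector $u(z)\in\{\pm1\}^{n'}$, define a *balanced* decision as follows. It equals $(\mathbf1-u)/2$ on the first $n'$ coordinates, and it has $\lfloor(n'+\bar\mu^\top u)/2\rfloor$ ones among the rest. This is feasible because $\|\bar\mu\|_1\le n'$. Its cost is

$$\tfrac12(\mathbf1^\top\mu+n')-\tfrac12(\mu-\bar\mu)^\top u-e_u,\qquad e_u\in[0,1).\tag{6}$$

Let policy $\theta$ use $u=\mathrm{sign}(\bar\mu_\theta-\bar\mu)$, with $\mathrm{sign}(0)=1$. Repeat policies if needed to obtain $K$ of them.

For any selector, the middle term of (6) has mean zero. For the policy indexed by the true $\theta$, it has mean $-\frac12\mathbb E\|\bar\mu_\theta-\bar\mu\|_1$. Since $(\theta,\mu)$ is independent of the noise, the prior average of the regret is at least $\frac12\mathbb E\|\bar\mu_\theta-\bar\mu\|_1-1$. This proves the lower bound. These policies are plug-ins on $\{0,1\}^n$, with $T_\theta=\mathbf1-2x_\theta$.

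**Affine denoisers.** Take a finite grid $\mathcal Z\subset\mathbb R^n$, distinct strings $e_\theta\in\{0,1\}^L$, and a small $\lambda>0$. Set

$$\mathcal X=\big\{\big(x_\theta(z),\ e_\theta,\ \tfrac12\mathbf1+\lambda z,\ \tfrac\lambda2\|z\|^2\big):\theta,\ z\in\mathcal Z\big\},\qquad T_\theta(Z)=(0,\ \mathbf1-2e_\theta,\ -Z,\ 1).$$

Give the new coordinates true cost zero. The plug-in decision evaluates $x_\theta$ at the grid point nearest to $Z$. The posterior means are analytic, so our policies are continuous almost everywhere. Their costs therefore converge in $L^1$ as the grid is enlarged and refined. The dimension is at most $3n$, so only the constant changes.

**Squared error.** Apply Theorem 5.1 in dimension $n$ and take $T_\theta=\bar\mu_\theta$. Every estimator has prior-average excess risk at least $\mathbb E\|\bar\mu_\theta-\bar\mu\|^2\ge(\mathbb E\|\bar\mu_\theta-\bar\mu\|)^2$. □

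### C.7. Proof for Proposition 5.2

Use C.2 in dimension $n'$, with $L=J$ and $m\asymp n^{1/6}/\log^{1/3}n$. The clues are then uniform signs. Put $\hat b(z)=\mathbb E[b\mid Z=z,\mathcal C]$.

Lemma C.3 and Pinsker's inequality give $\mathbb E\|\hat b(Z)-\mathbb E[b\mid V]\|_\infty\le C\sqrt\varepsilon$. The vector $\mathbb E[b\mid V]$ is $b$ with its entries beyond $r^-$ set to zero. For small $\varepsilon$, Lemma C.2 thus gives $\mathbb E\|\hat b(Z)-\hat b(\tilde Z)\|_\infty\ge1/4$. The argument for (5), together with the Gaussian maximal inequality, yields

$$\tfrac14\le\alpha\sqrt{2\log(2J)}\ \mathbb E\max_t\|\nabla\hat b_t(Z)\|.$$

Let $g(z)$ be the longest of the vectors $\nabla\hat b_t(z)=\mathrm{Cov}(b_t,\mu\mid Z=z,\mathcal C)$. Fixing a codebook and a rotation gives $\mathbb E\|g(Z)\|_1\ge cn^{5/6}/\log^{7/6}n$.

Put $u=\mathrm{sign}(g)$. For any estimator $\hat v$, with $t$ the maximizing index,

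$$\|g(Z)\|_1=\mathbb E[(b_t-\hat b_t)(u^\top\mu-\hat v)\mid Z]\le2\,\mathbb E[\,|u^\top\mu-\hat v|\mid Z].$$

Take the balanced policies for $u$ and $-u$. Their cost difference is $-u^\top\mu$ plus a known function of $Z$, which proves (i). By (6), every selector loses at least $\frac12\mathbb E|u^\top(\mu-\bar\mu)|-1$ to the hindsight benchmark. Taking $\hat v=u^\top\bar\mu$ proves (ii). □

### C.8. Proof for the Lower Bound in Corollary 4.4

Let $\mathcal T$ consist of the integers within $2\sqrt\Lambda$ of $\Lambda+1$, so that $\mathbb P(N+1\in\mathcal T)\ge3/4$. Take $L=\lfloor\log_2K\rfloor<J$. Draw the clues as in C.1 and the polynomials as in C.2, over an arbitrarily large field $\mathbb F_q$. A record is $(y,(P_t(y))_{t\in\mathcal T})$, with $y$ uniform among the nonzero field elements.

Policy $\vartheta$ outputs $\vartheta$ together with the data. If $N+1\in\mathcal T$ and no evaluation points coincide, the data and one new record determine $b_{N+1}$. Let the loss be $-\vartheta_{j(N+1)}b_{N+1}$ in that case, and zero otherwise. Coincidences have vanishing probability as $q\to\infty$.

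Given $N+1\in\mathcal T$, the policy $\theta$ has limiting mean loss $-\gamma$. The data reveal only $b_{\le N}$, so any selector has limiting mean loss at least $-\gamma\,\mathbb E|a|\ge-\gamma/2$, with $a$ as in Lemma C.1. For large $q$, the regret is therefore at least $\gamma/4\ge c\Lambda^{-1/4}\sqrt{\log K}$. □
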